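# Non-real eigenvalues of the Fréchet derivative in partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction of a partial least squares model with $k$ components is a non-linear function of the right hand side. Its Fréchet derivative has at most $k$ pairs of non-real eigenvalues, and we locate them for large $k$. The spectral measure of the data is assumed to be sufficiently close, depending on $k$, to a fixed measure. This measure has either a Jacobi type density on an interval, or a square root density on several intervals together with finitely many outliers. Then there are $k-o(k)$ non-real pairs, and all but $o(k)$ of them have the form $1-c\,(3\pm i\sqrt7+o(1))/8$, where $c$ runs through the critical values of the residual polynomial. Thus they gather along two lines through $1$, at the angle $\arccos(3/4)$ to the real axis. The result applies to Gaussian designs when $k$ grows at most like a small power of the dimension. An exactly solvable example shows that truncating the Golub–Kahan recursion after $2k$ or $3k$ steps can change the spectrum qualitatively.

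*MSC:* 62J05, 65F10, 15A18, 42C05

*Keywords:* Partial least squares, Golub–Kahan bidiagonalization, Fréchet derivative, Non-real eigenvalues, Orthogonal polynomials

## 1. Introduction

Let $X\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$. Partial least squares (PLS) with $k$ components minimizes $\|X\beta-y\|$ over a Krylov subspace of dimension $k$. The subspace depends on $y$, so the prediction $y_k=F_k(y)$ is non-linear. Its Fréchet derivative
$$J=\partial F_k/\partial y$$
takes the place of the hat matrix, and its trace is used to define the degrees of freedom [1,2].

Eldén [1] computes $J$ from $t$ steps of Golub–Kahan (GK) bidiagonalization. For two data sets he plots the real and imaginary parts of its eigenvalues, and observes that the nonzero eigenvalues approach $1$. A symmetric hat matrix has no imaginary parts to plot. We ask how many non-real eigenvalues $J$ has, and where they lie.

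For an individual eigenvalue nothing can be said, since every non-real number occurs already for $m=n=2$. The main result of this paper is that collectively they follow a rigid law. Let $p$ be the residual polynomial, $y-y_k=p(XX^T)y$, let $c_1,\dots,c_{k-1}$ be its values at the zeros of $p'$, and put
$$\omega=\frac{3+i\sqrt7}{8}.$$
Then, with $o(k)$ exceptions, the non-real eigenvalues of $J$ are
$$1-\omega c_j+o(|c_j|)\quad\text{and their conjugates},\qquad j=1,\dots,k-1. \tag{1}$$
The $c_j$ alternate in sign, so these eigenvalues form a cross centered at $1$. Its arms make the angle $\arccos(3/4)\approx41.4^\circ$ with the real axis. The data affect the position along the arms, but not the angle.

The law (1) is proved for $k\to\infty$, when the spectral measure of the data is close enough to a fixed measure of one of the two types in Section 3.1. In particular, $X$ must have many more than $k$ distinct singular values. We make no claim for rapidly decaying singular values.

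The closest earlier work is by Gratton, Titley-Peloquin, Toint and Tshimanga Ilunga [3], who derive the Jacobian of a conjugate gradient iterate and bound its norm. Formula (3) below is a form of their expression. The trace of $J$ is studied in [2,4]. To our knowledge, no law for its eigenvalues has been given. Non-real eigenvalues of a signature matrix times a symmetric matrix are located in [6] for a tridiagonal Toeplitz matrix, and in [7] for random matrices. In our problem the symmetric factor is a polynomial of growing degree in $XX^T$, and both factors depend on the data. The proof uses the sine kernel limit for orthogonal polynomials [9,10], and a maximum principle argument of the kind used for Toeplitz matrices by Tilli [11].

In Section 2 we reduce the eigenvalue problem to a determinant of order $k$. Section 3 contains the asymptotic analysis and the main result, Theorem 7. Gaussian designs and the effect of truncation are treated in Section 4. Two estimates for polynomials are proved in the appendices.

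### 1.1. Notation

We write $A=XX^T$, and $\mathbb C_+$ for the open upper half-plane. The space of complex polynomials of degree less than $k$ is $\mathcal P$, and $\|\cdot\|_\nu$ is the norm in $L^2(\nu)$. Orthonormal polynomials have positive leading coefficients, and eigenvalues are counted with algebraic multiplicity. Constants $C$ do not depend on $k$. For non-real $z$ we put
$$g_z(s)=\frac{z+s}{z-s},\qquad s\in\mathbb R .$$
The functions $g_z(s)$, $g_z'(s)$ and $sg_z'(s)$ are bounded, locally uniformly in $z$.

## 2. Partial least squares regression

### 2.1. The Fréchet derivative

Let $v_1=X^Ty/\|X^Ty\|$. The *spectral measure of the data* is the probability measure $\tilde\nu$ on $(0,\infty)$ defined by
$$\int q\,d\tilde\nu=v_1^Tq(X^TX)v_1 .$$
We assume that it has more than $k$ points of support. GK bidiagonalization produces a matrix $U_k$ whose columns are an orthonormal basis of $\operatorname{span}(Ay,\dots,A^ky)$, and $y_k=U_kU_k^Ty$. Hence $y-y_k=p(A)y$, where $p(0)=1$ and
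$$y^Tq(A)p(A)y=0\qquad\text{whenever }\deg q\le k,\ q(0)=0. \tag{2}$$
This says that $p=\tilde\phi/\tilde\phi(0)$, where $\tilde\phi$ is the orthonormal polynomial of degree $k$ for $\tilde\nu$. In particular, $p$ has $k$ simple real zeros and $k-1$ critical points.

**Lemma 1.** *The Fréchet derivative satisfies*
$$I-J=(I-2U_kU_k^T)\,p(A), \tag{3}$$
*and it has at most $k$ pairs of non-real eigenvalues. With $M=\tilde\phi(0)(I-J)$ and $z$ non-real,*
$$\det(zI-M)=\det\big(zI-\tilde\phi(A)\big)\,\det\big(U_k^Tg_z(\tilde\phi(A))U_k\big). \tag{4}$$

**Proof.** The coefficients of $p$ solve the nonsingular system (2), so they are smooth in $y$. Differentiating (2) with $q$ fixed gives
$$(q(A)y)^T\big(2p(A)\dot y+\dot p(A)y\big)=0.$$
Since $\dot p(0)=0$, the vector $\dot p(A)y$ lies in the range of $U_k$. It therefore equals $-2U_kU_k^Tp(A)\dot y$. The derivative of the residual is $p(A)\dot y+\dot p(A)y$, which proves (3).

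Now $zI-M=(zI-\tilde\phi(A))+2U_kU_k^T\tilde\phi(A)$. The determinant formula for a rank $k$ update gives (4), because $1+2s/(z-s)=g_z(s)$.

The count is a standard fact about indefinite inner products [5]. With $R=I-2U_kU_k^T$ we have $RM=M^TR$. Let the columns of $Y$ be a basis of the invariant subspace for the eigenvalues of $M$ in $\mathbb C_+$, and write $MY=YZ$. Then $(Y^*RY)Z=Z^*(Y^*RY)$. The spectra of $Z$ and $Z^*$ are disjoint, so $Y^*RY=0$. Since $R$ is positive definite on a subspace of codimension $k$, the matrix $Y$ has at most $k$ columns. □

For example, let $k=1$ and $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $0<\lambda_1<1<\lambda_2$. Choose $y$ so that $p(x)=1-x$. The same determinant formula gives $\det J=\lambda_1\lambda_2$, and (3) gives $\det(I-J)=(1-\lambda_1)(\lambda_2-1)$. These can be any two positive numbers, so every non-real number is an eigenvalue of some $J$.

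If $X$ is symmetric positive definite and $y=X^{-1}b$, the PLS coefficient vector $\beta_k$ is the $k$th conjugate gradient iterate for $X^2\beta=b$. Then $J$ is similar to $(\partial\beta_k/\partial b)X^2$. Our results therefore also describe the linearized operator obtained when $k$ conjugate gradient steps are used as a preconditioner.

### 2.2. Truncation

The algorithm in [1] runs $t>k$ steps of GK, which give a bidiagonal matrix $B_t$. It differentiates the projected problem with data $(B_t,U_t^Ty)$. The result is $U_tJ^{(t)}U_t^T$, where $J^{(t)}$ is the exact derivative for the projected problem.

Since $B_t^TB_t$ is the Lanczos matrix of $X^TX$ and $v_1$, the spectral measure of the projected problem is the $t$-point Gauss rule for that of the original problem. Truncation is thus covered by letting $\tilde\nu$ be a Gauss rule.

## 3. Computing the non-real eigenvalues

### 3.1. Model measures and perturbation theory

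We call a probability measure $\nu$ with compact support in $(0,\infty)$ *admissible* if it has one of the following forms, where $h$ is positive and Lipschitz continuous on $E$.

- **(J)** $d\nu=w\,dx$ on $E=[e_-,e_+]$, with $w=h(x)(e_+-x)^{\kappa}(x-e_-)^{\kappa'}$ and $\kappa,\kappa'\ge-\frac12$.
- **(S)** $\nu$ is the sum of $w\,dx$ on $E$ and finitely many atoms outside $E$. Here $E$ is a finite union of disjoint compact intervals, and $w=h(x)\prod_e|x-e|^{1/2}$, the product being over their endpoints.

Type (J) includes the uniform and Chebyshev densities. Type (S), with analytic $h$, is the class used by Ding and Trogdon [8] for Krylov methods on spiked sample covariance matrices.

Fix an admissible $\nu$ and a number $L>\max\operatorname{supp}\nu$, and put
$$d=\int_0^\infty\big|\tilde\nu([0,x])-\nu([0,x])\big|\,dx .$$
Throughout Section 3 we consider a sequence of regression problems, with $k\to\infty$, that satisfies one of the following conditions. The constant $\Gamma$ depends only on $\nu$ and $L$, and is fixed in Appendix B.

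- **(C1)** $\nu$ is of type (J), $\tilde\nu$ is its $t$-point Gauss rule, and $t/k\to\infty$.
- **(C2)** $\nu$ has no atoms, $\operatorname{supp}\tilde\nu$ lies within distance $k^{-2}$ of $E$, and $d\le k^{-\Gamma}$.
- **(C3)** $\operatorname{supp}\tilde\nu\subset[0,L]$ and $d\le e^{-\Gamma k}$.

Let $\phi_j$ be the orthonormal polynomials of $\nu$, and let $d\sigma=x\,d\nu$. The norms $\|\cdot\|_\sigma$ and $\|\cdot\|_\nu$ are equivalent. We give $\mathcal P$ the inner product of $L^2(\sigma)$, and let $P$ be the orthogonal projection onto $\mathcal P$. Define operators $G(z)$ and $\tilde G(z)$ on $\mathcal P$ by
$$\langle G(z)q,r\rangle=\int g_z(\phi_k)\,q\bar r\,x\,d\nu,\qquad 
\langle\tilde G(z)q,r\rangle=\int g_z(\tilde\phi)\,q\bar r\,x\,d\tilde\nu .$$
The columns of $U_k$ have the form $Aq(A)y$ with $q\in\mathcal P$. So $\det\tilde G(z)$ is a nonzero constant times the last factor in (4). *The eigenvalues of $M$ in $\mathbb C_+$ are therefore the zeros of $\det\tilde G$ there, with multiplicity.*

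Put $f=w\sqrt{(e_+-x)(x-e_-)}$ for type (J), and $f=1$ for type (S). In both cases $f$ is bounded. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *The polynomials $\phi_k$ are uniformly bounded on compact subsets of the interior of $E$. Moreover, for $\eta>0$ and $q\in\mathcal P$,*
$$\int_{E\cap\{f\phi_k^2\le\eta^2\}}|q|^2\,d\sigma\le C\eta\,\|q\|_\sigma^2. \tag{5}$$

Since $f$ is bounded, there is a constant $C_0$ such that
$$\int_{E\cap\{|\phi_k|\le\eta\}}|q|^2\,d\sigma\le C_0\eta\,\|q\|_\sigma^2. \tag{6}$$

**Lemma 3.** *For large $k$ the measure $\tilde\nu$ has more than $k$ points of support. Furthermore, $\|\tilde\phi-\phi_k\|_\nu\to0$, $\max_E|\tilde\phi-\phi_k|\to0$, and $\|\tilde G(z)-G(z)\|\to0$ locally uniformly in $\mathbb C_+$.*

### 3.2. The residual polynomial

Let $\rho$ be the density of the equilibrium measure of $E$, and let $N$ be its distribution function. For $x\in E$ and real $\xi$, define $x_\xi\in E$ by
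$$N(x_\xi)=N(x)+\xi/k\pmod 1 .$$
The finitely many ambiguous values are immaterial. The map $x\mapsto x_\xi$ preserves $\rho\,dx$. For interior $x$ and bounded $\xi$ we have $x_\xi=x+(\xi+o(1))/(k\rho(x))$.

Let $K$ be the reproducing kernel of $\mathcal P$, and let $v(x)=xw(x)$ be the density of $\sigma$ on $E$. Since $v>0$ almost everywhere on $E$, the measure $\sigma$ is regular in the sense of Stahl and Totik [12, Chapter 4]. We use the following theorem of Totik [9] and Simon [10]. For a regular measure with essential support $E$, at an interior point $x$ near which the measure has a positive continuous density $v$,
$$\frac{v(x)}{k\rho(x)}K(x_\xi,x_{\xi'})\longrightarrow S(\xi-\xi'),\qquad S(\xi)=\frac{\sin\pi\xi}{\pi\xi}, \tag{7}$$
locally uniformly in $\xi,\xi'$.

Let $\kappa_x=K(\cdot,x)/K(x,x)^{1/2}$, which is a unit vector in $\mathcal P$. Let $l$ be the number of atoms of $\nu$. For fixed interior $x$, define an isometry $W:L^2(\sigma)\to L^2(\mathbb R)\oplus\mathbb C^l$ as follows. Its first component is
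$$(Wq)(\xi)=q(x_\xi)\Big(\frac{v(x_\xi)}{k\rho(x_\xi)}\Big)^{1/2},\qquad|\xi|<k/2,$$
extended by zero. Its second component consists of the weighted values of $q$ at the atoms. By (7),
$$W\kappa_{x_j}\to S(\cdot-j)\quad\text{in norm},\qquad j=0,1. \tag{8}$$
Indeed, the convergence is locally uniform, and all these vectors have norm one.

**Lemma 4.** *Put $a_k(x)=(\phi_k(x)^2+\phi_k(x_{1/2})^2)^{1/2}$. For every interior $x$ there are real numbers $\psi_k$ such that*
$$\phi_k(x_\xi)=a_k(x)\cos(\pi\xi+\psi_k)+o(1) \tag{9}$$
*locally uniformly in $\xi$. The sequence $a_k(x)$ is bounded, and $\liminf a_k(x)\ge a_*:=1/(4C_0)$.*

**Proof.** In $L^2(\sigma)$ the polynomial $\phi_k$ is orthogonal to all polynomials of degree at most $k-2$. So it is a combination of the orthonormal polynomials of $\sigma$ of degrees $k$ and $k-1$. By the Christoffel–Darboux formula, $D(x,x')=(x-x')K(x,x')$ is a multiple of the $2\times2$ determinant of their values. Hence
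$$\phi_k(x)D(x',x'')+\phi_k(x')D(x'',x)+\phi_k(x'')D(x,x')=0.$$
By (7), $\pi v(x)D(x_\xi,x_{\xi'})\to\sin\pi(\xi-\xi')$. Insert the points $x_\xi,x_0,x_{1/2}$ and use the boundedness in Lemma 2. This gives
$$\phi_k(x_\xi)=\phi_k(x)\cos\pi\xi+\phi_k(x_{1/2})\sin\pi\xi+o(1),$$
which is (9). Lemma 2 also shows that $a_k(x)$ is bounded.

Suppose that $a_k(x)\le a_*$ along a subsequence. Take $\eta=2a_*$ and $q=\kappa_x$ in (6). By (8) and (9) the left side tends to $1$. The right side is $1/2$, a contradiction. □

Let $\tau_k$ be the distribution of $\pm a_k(x)$, where $x$ has density $\rho$ and the sign is an independent fair coin. By Lemma 4 and Fatou's lemma, the $\tau_k$ are tight, and their limits are supported in $\{|c|\ge a_*\}$. From now on we pass to a subsequence along which $\tau_k\to\tau$ weakly.

**Lemma 5.** *Let $\tilde c_j=\tilde\phi(0)c_j$ be the critical values of $\tilde\phi$. Then $k^{-1}\sum_j\delta_{\tilde c_j}\to\tau$ weakly.*

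**Proof.** Let $\Phi\ge0$ be continuous with compact support, and fix an integer $s\ge2$. By Lemma 3, (9) also holds for $\tilde\phi$. So for interior $x$ and large $k$, the window $\{x_\xi:0\le\xi\le2s\}$ contains at least $s-1$ local maxima of $\tilde\phi$ with value $a_k(x)+o(1)$. It also contains at least $s-1$ local minima with value $-a_k(x)+o(1)$.

A given critical point lies in the window of $x$ only for a set of $x$ of equilibrium measure at most $2s/k$. Integrating over $x$ gives
$$\liminf\frac{2s}{k}\sum_j\Phi(\tilde c_j)\ge2(s-1)\int\Phi\,d\tau .$$
Let $s\to\infty$. Every vague limit of the empirical measures then dominates $\tau$. These measures have mass less than one and $\tau$ has mass one, so they converge weakly to $\tau$. □

### 3.3. The singular values of $G(z)$

The constant $\omega$ comes from the function
$$\chi(z)=\frac1\pi\int_0^\pi\frac{z+\cos\theta}{z-\cos\theta}\,(1-\cos\theta)\,d\theta
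=2z-1-\frac{2z(z-1)}{\sqrt{z^2-1}},\qquad z\notin[-1,1],$$
where $\sqrt{z^2-1}\sim z$ at infinity. Substituting $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$ gives
$$\chi(z)=\frac{2\zeta^2-\zeta+1}{1+\zeta}. \tag{10}$$
The numerator vanishes at $\zeta=(1\pm i\sqrt7)/4$, where $|\zeta|^2=1/2$. Thus $\chi$ has exactly two zeros, $\omega$ and $\bar\omega$, and both are simple. Also $\chi(z)\to-1$ as $z\to0$.

**Lemma 6.** *(a) For each $z\in\mathbb C_+$, the empirical distribution of the singular values of $G(z)$ converges to the distribution of $|\chi(z/c)|$, where $c$ has law $\tau$.*

*(b) There is a $z_0$ on the positive imaginary axis such that all singular values of $G(z_0)$ are at least $1/3$ for large $k$.*

**Proof.** (a) The norms of $G=G(z)$ are bounded, so it suffices to compute $k^{-1}\operatorname{tr}\Phi(G^*G)$ for real polynomials $\Phi$. Put $\Psi_k(x)=\langle\Phi(G^*G)\kappa_x,\kappa_x\rangle$. Then
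$$\frac1k\operatorname{tr}\Phi(G^*G)=\int\Psi_k(x)\frac{K(x,x)}k\,d\sigma(x)
=\int_E\frac{\Psi_k(x)+\Psi_k(x_1)}2\,\rho(x)\,dx+o(1). \tag{11}$$
For the second equality, the probability measures $k^{-1}K(x,x)\,d\sigma$ tend to $\rho\,dx$ in total variation, by (7) and Scheffé's lemma. We also used that $x\mapsto x_1$ preserves $\rho\,dx$.

Fix an interior $x$, and take a subsequence along which $a_k(x)\to a>0$ and $\psi_k\to\psi$ modulo $2\pi$. Let $\Pi$ be the projection in $L^2(\mathbb R)$ onto the functions with frequencies in $[-\pi,\pi]$. Its kernel is $S(\xi-\xi')$.

By (7), $\langle WPW^*u,u'\rangle\to\langle\Pi u,u'\rangle$ for $u,u'\in L^2(\mathbb R)$. Both operators are orthogonal projections, so $WPW^*u\to\Pi u$ in norm. By (9), multiplication by $g_z(\phi_k(x_\xi))$ converges strongly to multiplication by $g_z(a\cos(\pi\xi+\psi))$, and the same holds for the adjoints. Together with (8), this gives
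$$\Psi_k(x_j)\to\big\langle\Phi(G_\infty^*G_\infty)S(\cdot-j),S(\cdot-j)\big\rangle,\qquad 
G_\infty=\Pi\,g_z(a\cos(\pi\xi+\psi))\,\Pi .$$

Expand $g_z(a\cos\theta)=\gamma_0+2\sum_{j\ge1}\gamma_j\cos j\theta$. The $j$th term shifts frequencies by $\pm j\pi$, so the terms with $j\ge2$ do not contribute to $G_\infty$. On the range of $\Pi$ we get
$$G_\infty=\gamma_0I+\gamma_1H,\qquad H=2\,\Pi\cos(\pi\xi+\psi)\,\Pi .$$
The operator $H$ interchanges the frequency intervals $[-\pi,0]$ and $[0,\pi]$, with factors $e^{\pm i\psi}$. Therefore $H=H^*$ and $H^2=I$. So $G_\infty$ is normal, with the two eigenvalues
$$\gamma_0\mp\gamma_1=\chi(\pm z/a).$$
Moreover, $\langle HS(\cdot-j),S(\cdot-j)\rangle=(-1)^j\cos\psi$. The phase therefore cancels in the sum over $j=0,1$. Since the subsequence was arbitrary,
$$\Psi_k(x)+\Psi_k(x_1)-\Phi\big(|\chi(z/a_k(x))|^2\big)-\Phi\big(|\chi(-z/a_k(x))|^2\big)\to0 .$$
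Bounded convergence in (11) proves (a).

(b) Let $z_0=i\eta^2$ and $g=g_{z_0}(\phi_k)$. Then $|g|=1$, and $|g+1|\le2\eta$ wherever $|\phi_k|>\eta$. By (6),
$$\int_E|g+1|\,|q|^2\,d\sigma\le(2C_0+2)\eta\,\|q\|_\sigma^2,\qquad q\in\mathcal P.$$
Choose $\eta$ so that $(2C_0+2)\eta=1/2$. Let $g^\circ$ equal $-1$ on $E$ and $g$ at the atoms. By the Cauchy–Schwarz inequality, $\|G(z_0)-Pg^\circ P\|\le1/2$ on $\mathcal P$.

Let $Q$ be the projection onto the functions supported on the atoms. It has finite rank and polynomials are dense in $L^2(\sigma)$, so $\|(I-P)Q\|\to0$. Multiplication by $g^\circ$ is the unitary operator $-I+Q(g+1)Q$. Hence $\|(I-P)g^\circ P\|\to0$, and all singular values of $Pg^\circ P$ on $\mathcal P$ are $1-o(1)$. This proves (b). □

### 3.4. The eigenvalues of the Fréchet derivative

Singular values alone give only an upper bound for the limit of a normalized log-determinant. We obtain equality from Lemma 6(b) and the fact that the arms of the limiting cross stop short of its center.

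**Theorem 7.** *Let $\nu$ be admissible, and consider a sequence of regression problems with $k\to\infty$ that satisfies (C1), (C2) or (C3). Let $c_1,\dots,c_{k-1}$ be the critical values of the residual polynomial, and let $\epsilon>0$.*

*For all sufficiently large members of the sequence, at least $(1-\epsilon)k$ of the indices $j$ can be assigned different pairs $z_j,\bar z_j$ of non-real eigenvalues of $J$, counted with multiplicity, such that*
$$\Big|z_j-\Big(1-\frac{3+i\sqrt7}{8}\,c_j\Big)\Big|\le\epsilon\,|c_j| .$$
*At most $\epsilon k$ non-real pairs remain unassigned.*

**Proof.** It suffices to show that every subsequence has a further subsequence with this property. So we may assume that $\tau_k\to\tau$. On $\mathbb C_+$ define
$$u_k(z)=\frac1k\log|\det\tilde G(z)|,\qquad u_*(z)=\int\log|\chi(z/c)|\,d\tau(c).$$
The $u_k$ are subharmonic and locally uniformly bounded above. By Lemma 3, the singular values of $\tilde G(z)$ and $G(z)$ differ by $o(1)$. Lemma 6 therefore gives
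$$\limsup u_k(z)\le u_*(z)\quad(z\in\mathbb C_+),\qquad \lim u_k(z_0)=u_*(z_0)>-\infty. \tag{12}$$

For real $c\ne0$, let $[c]$ denote the one of $\omega c$ and $\bar\omega c$ that lies in $\mathbb C_+$. It is the only zero of $\chi(\cdot/c)$ there. The functions $\log|\chi(\cdot/c)|$ with $|c|\ge a_*$ are bounded in $L^1_{\rm loc}(\mathbb C_+)$, because $\chi(z/c)\to-1$ locally uniformly as $|c|\to\infty$. So $u_*$ is subharmonic, and
$$\frac1{2\pi}\Delta u_*=\tau^+:=\int\delta_{[c]}\,d\tau(c).$$
In particular, $u_*$ is harmonic in
$$\Omega=\mathbb C_+\setminus\{[c]:|c|\ge a_*\}.$$
This is the half-plane with two disjoint rays removed, each starting at an interior point. It is connected, contains $z_0$, and has full measure in $\mathbb C_+$.

We use the compactness theorem for subharmonic functions [13, Theorem 4.1.9]. A sequence that is locally uniformly bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$. Moreover $\limsup u_k\le u$ everywhere, with equality almost everywhere.

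By (12), we have $u\le u_*$ almost everywhere, hence everywhere, and $u(z_0)\ge u_*(z_0)$. Thus $u-u_*$ is subharmonic and nonpositive in $\Omega$, and it vanishes at $z_0$. By the maximum principle it vanishes throughout $\Omega$. Consequently $u_k\to u_*$ in $L^1_{\rm loc}(\mathbb C_+)$.

Taking Laplacians, we find that the eigenvalues $\mu_j$ of $M$ in $\mathbb C_+$ satisfy
$$\frac1k\sum_j\delta_{\mu_j}\to\tau^+ \tag{13}$$
vaguely in $\mathbb C_+$. By Lemma 5, the measures $k^{-1}\sum_j\delta_{[\tilde c_j]}$ have the same limit, which is a probability measure.

Choose finitely many disjoint cells, relatively compact in $\mathbb C_+$, with $\tau^+$-null boundaries and total $\tau^+$-mass greater than $1-\epsilon$. Take the diameter of each cell to be at most $\epsilon$ times its distance from $0$. In each cell the numbers of points $\mu_j$ and $[\tilde c_j]$ differ by $o(k)$. For large $k$ we can therefore match at least $(1-\epsilon)k$ of them so that
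$$|\mu_j-[\tilde c_j]|\le\epsilon|\tilde c_j|.$$
Replace $\mu_j$ by its conjugate when $[\tilde c_j]=\bar\omega\tilde c_j$, and put $z_j=1-\mu_j/\tilde\phi(0)$. These are the required eigenvalues of $J$. The last statement follows from Lemma 1. □

Conditions (C2) and (C3) concern each problem separately. Under either of them, the conclusion therefore holds for every problem with $k\ge k_0(\nu,L,\epsilon)$. Otherwise a sequence of counterexamples would contradict the theorem.

## 4. Examples

### 4.1. Gaussian designs

**Corollary 8.** *Fix $\alpha=n/m\in(0,1)$ and $s\ge0$. Let $y=X\beta+e$, where all entries of $X$, $\beta$ and $e$ are independent centered Gaussians, with variances $1/m$, $s^2$ and $1$, respectively. There is a $\delta>0$ such that, if $k\to\infty$ and $k\le n^\delta$, the conclusion of Theorem 7 holds for each $\epsilon>0$ with probability tending to one.*

**Proof.** Let $\lambda_i$ be the eigenvalues of $X^TX$. Given $X$, the measure $\tilde\nu$ has weights proportional to $\lambda_i(1+s^2\lambda_i)\xi_i^2$, where the $\xi_i$ are independent standard Gaussians.

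The empirical distribution of the $\lambda_i$ is within $O_P(n^{-1/2})$ of the Marchenko–Pastur law in Kolmogorov distance [14]. All the $\lambda_i$ lie within $O_P(n^{-1/2})$ of $E=[e_-,e_+]$, where $e_\pm=(1\pm\sqrt\alpha)^2$ [15, Theorem II.13]. By Kolmogorov's maximal inequality, replacing each $\xi_i^2$ by $1$ changes the distribution function of $\tilde\nu$ by $O_P(n^{-1/2})$.

Hence $d=O_P(n^{-1/2})$ for the admissible density proportional to
$$(1+s^2x)\sqrt{(e_+-x)(x-e_-)}.$$
With $\delta=1/(3\max(\Gamma,2))$, condition (C2) holds with probability tending to one. □

For $s=0$ the distances from $1$ are explicit too. With $x=1+\alpha+2\sqrt\alpha\cos\theta$ we have $\phi_k=\sin((k+1)\theta)/\sin\theta$. So $a_k(x)\to1/\sin\theta$, and $|\phi_k(0)|\sim\alpha^{-k/2}/(1-\alpha)$. Since $\sum_{j\le k}\phi_j(0)^2\le C\phi_k(0)^2$, Lemma 3 gives $\tilde\phi(0)\sim\phi_k(0)$. By (13), the non-real eigenvalues of $J$ are asymptotically distributed, on the scale $\alpha^{k/2}$, like
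$$1\pm(1-\alpha)\,\alpha^{k/2}\,\frac{3\pm i\sqrt7}{8\sin\theta},$$
with independent signs and $\theta$ uniform on $(0,\pi)$. The cross thus shrinks to $1$ geometrically and keeps its shape.

### 4.2. The effect of truncation

It is asked in [1] whether a small value of $t$ gives the same information about the derivative as a large one. For the eigenvalues it need not.

Let $X$ be upper bidiagonal of order $t$, with diagonal $(\sqrt2,1,\dots,1)$ and superdiagonal entries $-1$. Let $y=(1,\dots,1)^T$. Then $X^Ty=\sqrt2e_1$, so up to signs this problem is the truncation of every larger problem of the same form. Its spectral measure is the $t$-point Gauss rule for the arcsine law on $[0,4]$. That law is not admissible, because its support contains $0$, but here we can compute directly.

**Proposition 9.** *In this example let $t=\ell k$, where $k\ge1$ and $\ell\ge2$ are integers.*

1. *If $\ell=2$, all $2k$ eigenvalues of $J$ are non-real, and they belong to $\{1\pm(1\pm i)/2\}$.*
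2. *If $\ell=3$, all eigenvalues of $J$ are real, and they belong to $\{\frac12,1,\frac32\}$.*
3. *For all large $\ell$ there are exactly $k$ non-real pairs. As $\ell\to\infty$, $\lceil k/2\rceil$ of them tend to $1-\omega,\,1-\bar\omega$, and the others tend to $1+\omega,\,1+\bar\omega$.*

**Proof.** The matrix $X^TX$ is the Jacobi matrix of the Chebyshev recurrence, so $p(2-2\cos\theta)=\cos k\theta$. The matrix $U_kU_k^T$ projects onto the first $k$ coordinates.

Index the coordinates by $s=\frac12,\dots,t-\frac12$. Extend vectors to $\mathbb Z+\frac12$ by $u(-s)=-u(s)$ and $u(s+2t)=-u(s)$. The matrix $A$ has diagonal $(3,2,\dots,2,1)$ and off-diagonal entries $-1$, so $A=2I-Z-Z^{-1}$, where $Z$ is the shift. By (3),
$$I-J=\tfrac12R\,(Z^k+Z^{-k}),$$
where $R$ changes the sign at the sites with $|s|<k$ modulo $2t$. Write $M_\ell$ for this matrix when $k=1$ and $t=\ell$.

The operator preserves each residue class modulo $k$. On one class it acts as the operator for $k=1$ on all sequences with antiperiod $2\ell$. Its odd part is $M_\ell$. Multiplication by alternating signs shows that its even part is similar to $-M_\ell$.

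The condition $u(-s)=-u(s)$ ties the classes together in $\lfloor k/2\rfloor$ pairs, and each pair contributes both parts. For odd $k$ the class of $k/2$ is left over, and it contributes only the odd part. Hence $I-J$ is similar to the direct sum of $\lceil k/2\rceil$ copies of $M_\ell$ and $\lfloor k/2\rfloor$ copies of $-M_\ell$. Now
$$M_2=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad 
M_3=\frac12\begin{pmatrix}1&-1&0\\1&0&1\\0&1&1\end{pmatrix}$$
have the eigenvalues $(1\pm i)/2$ and $0,\frac12,\frac12$, respectively.

Finally, for $k=1$ the quantity $U_1^Tg_z(p(A))U_1$ is the $\ell$-point Gauss–Chebyshev rule for the integral $\chi(z)$. It converges to $\chi$ locally uniformly off the real axis. By Hurwitz's theorem and Lemma 1, $M_\ell$ has exactly one non-real pair for large $\ell$, and this pair tends to $\omega,\bar\omega$. □

The critical values of $p$ are $\pm1$ in this example, so item 3 is the law (1). Item 1 shows that the bound of $k$ pairs in Lemma 1 is attained. Items 1 and 2 show that the same $k$-component fit can have a truncated derivative whose spectrum is entirely non-real for one value of $t$ and entirely real for another.

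## Appendix A. Proof of Lemma 2

*Bounds for orthonormal polynomials.* We use Korous' theorem [16, Theorem 7.1.3]. If the ratio of two weights is a positive Lipschitz function, then the $j$th orthonormal polynomial of one is bounded pointwise by a constant times the sum of the absolute values of the $j$th and $(j-1)$st orthonormal polynomials of the other.

For type (J), parametrize $E$ affinely by $\cos\theta$. Then $d\nu=f\,d\theta$. Put
$$f_k(\theta)=\big(|\sin\tfrac\theta2|+k^{-1}\big)^{2\kappa+1}\big(|\cos\tfrac\theta2|+k^{-1}\big)^{2\kappa'+1}.$$
The classical estimate for Jacobi polynomials [16, Theorem 7.32.2] and Korous' theorem give
$$f\phi_k^2\le Cf_k\phi_k^2\le C. \tag{A.1}$$

For type (S) we claim that
$$w|\phi_j|\le C\quad\text{on }E,\text{ for all }j. \tag{A.2}$$
Choose a real polynomial $Y$ without zeros on $E$ such that
$$F(z)=Y(z)\Big(\prod_e(z-e)\Big)^{1/2}$$
has boundary values $iw_0$ from above on $E$, with $w_0\ge0$. Let $q_j$ be the orthonormal polynomials for the weight $w_0$, and put
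$$r_j(z)=\frac1\pi\int_E\frac{q_j(s)w_0(s)}{s-z}\,ds .$$
The function $Q_j=Fq_j-r_j$ has no jump across $E$ and is bounded near the endpoints. It is therefore a real polynomial.

By orthogonality, $\pi q_jr_j=\int_Eq_j^2w_0\,(s-z)^{-1}ds$. So the polynomial
$$Q_j^2-F^2q_j^2=r_j^2-2Fq_jr_j$$
is bounded, uniformly in $j$, on a fixed circle around $E$, and hence on $E$. There it equals $Q_j^2+w_0^2q_j^2$. Thus $w_0|q_j|\le C$.

Let $Y_0$ be the monic polynomial whose zeros are the $l$ atoms. By Korous' theorem, the orthonormal polynomials for $Y_0^2w$ satisfy the same bound as the $q_j$. With respect to $Y_0^2w$, the polynomial $\phi_j$ has bounded norm and is orthogonal to all polynomials of degree less than $j-2l$. So it is a combination of at most $2l+1$ of these orthonormal polynomials, with bounded coefficients. This proves (A.2).

The first assertion of the lemma follows from (A.1) and (A.2).

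*An integral inequality.* Let $b_k$ be the ratio of the leading coefficients of $\phi_{k-1}$ and $\phi_k$. These numbers are bounded. Let $\mu:\mathbb C_+\to\mathbb C_+$ be analytic, with continuous boundary values and $\operatorname{Im}\mu>0$ on the interior of $E$. We need the following variant of Carmona's formula [17]:
$$\frac1{\pi b_k}\int_E\frac{|q|^2\operatorname{Im}\mu}{|\mu\phi_k-\phi_{k-1}|^2}\,dx\le\|q\|_\nu^2,\qquad q\in\mathcal P. \tag{A.3}$$

To prove it, let $T_k$ be the Jacobi matrix of order $k$ for $\nu$, and put
$$\mathcal R(z)=\big(T_k-zI+b_k\mu(z)^{-1}e_ke_k^T\big)^{-1}.$$
In $\mathbb C_+$ we have $\operatorname{Im}\mathcal R\ge0$ and $\|\mathcal R\|\le1/\operatorname{Im}z$. So for any vector $\mathbf q$, the function $\mathbf q^*\mathcal R\mathbf q$ is the Stieltjes transform of a positive measure of mass at most $\|\mathbf q\|^2$.

With $\boldsymbol\phi=(\phi_0,\dots,\phi_{k-1})^T$, the recurrence $(T_k-zI)\boldsymbol\phi=-b_k\phi_ke_k$ gives
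$$\mathcal Re_k=\frac{\mu\,\boldsymbol\phi}{b_k(\phi_{k-1}-\mu\phi_k)}.$$
On the interior of $E$ it follows that
$$\operatorname{Im}\mathcal R=b_k\operatorname{Im}(-1/\mu)\,(\mathcal Re_k)(\mathcal Re_k)^*
=\frac{\operatorname{Im}\mu\;\boldsymbol\phi\boldsymbol\phi^T}{b_k|\mu\phi_k-\phi_{k-1}|^2}.$$
Taking for $\mathbf q$ the coefficient vector of $q$ proves (A.3).

To obtain (5), it now suffices to choose $\mu$ so that
$$\frac{\operatorname{Im}\mu}{|\mu\phi_k-\phi_{k-1}|^2}\ge\frac{w}{C\eta}\qquad\text{wherever }f\phi_k^2\le\eta^2. \tag{A.4}$$

*Type (S).* Take $\mu(z)=\eta^{-1}\int\rho(s)(s-z)^{-1}ds$. The equilibrium potential is constant on $E$, so $\mu=i\pi\rho/\eta$ on the interior of $E$. The equilibrium density is comparable to $\prod_e|x-e|^{-1/2}$, and hence to $1/w$. Where $|\phi_k|\le\eta$, the denominator in (A.4) is at most $\pi^2\rho^2+\phi_{k-1}^2$. By (A.2) this is at most $C/w^2$, and (A.4) follows.

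*Type (J).* After an affine change of variable, $E=[-1,1]$. Let $\check\phi$ be the orthonormal polynomial of degree $k-1$ for $(1-x^2)w$. Applied to this weight, (A.1) gives $(1-x^2)f\check\phi^2\le C$. By orthogonality,
$$(1-x^2)\check\phi=\gamma_-\phi_{k-1}+\gamma_0\phi_k-\gamma_+\phi_{k+1}.$$
Comparing leading coefficients shows that $\gamma_\pm>0$ and $\gamma_-\gamma_+=b_kb_{k+1}$. Eliminating $\phi_{k+1}$ by the recurrence gives
$$\gamma^{-1}(1-x^2)\check\phi=\phi_{k-1}-\ell(x)\phi_k,\qquad \gamma=\gamma_-+\gamma_+b_k/b_{k+1}\ge2b_k,$$
where $\ell$ is a real linear function with positive slope. Since $b_k\to1/2$ [16, Theorem 12.7.1], the numbers $\gamma$ are bounded away from zero.

Take $\mu(z)=\ell(z)+\eta^{-1}\sqrt{z^2-1}$. On $E$ we have $\operatorname{Im}\mu=\sqrt{1-x^2}/\eta$. Where $f\phi_k^2\le\eta^2$,
$$|\mu\phi_k-\phi_{k-1}|^2=\gamma^{-2}(1-x^2)^2\check\phi^2+\eta^{-2}(1-x^2)\phi_k^2\le C(1-x^2)/f .$$
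Since $f=w\sqrt{1-x^2}$, this gives (A.4). □

## Appendix B. Proof of Lemma 3

*Conditions (C2) and (C3).* Let $\Sigma$ be the $k^{-2}$-neighborhood of $E$ under (C2), and let $\Sigma=[0,L]$ under (C3). Choose $\Lambda\ge k$ so that every polynomial $q$ of degree at most $k$ satisfies
$$\sup_\Sigma|q|+\operatorname{Lip}_\Sigma(q)\le\Lambda\|q\|_\nu .$$
On each interval of $E$, the density $w$ dominates a multiple of a Jacobi weight. Expansion in Jacobi polynomials therefore gives $\max_E|q|\le k^{O(1)}\|q\|_\nu$. By Markov's inequality and Chebyshev's bound for growth outside an interval, we can take $\Lambda=k^{O(1)}$ under (C2), and $\Lambda=e^{O(k)}$ under (C3). We fix $\Gamma$ so that $d\Lambda^3\to0$ in both cases.

For a Lipschitz function $\Phi$ on $\Sigma$,
$$\Big|\int\Phi\,d(\tilde\nu-\nu)\Big|\le d\operatorname{Lip}_\Sigma(\Phi).$$
So the two inner products of polynomials $q,r$ of degree at most $k$ differ by at most $d\Lambda^2\|q\|_\nu\|r\|_\nu$. In particular, $\tilde\nu$ has more than $k$ points of support for large $k$, and $\|\tilde\phi\|_\nu^2=1+O(d\Lambda^2)$.

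Write $\tilde\phi=\gamma\phi_k+q$ with $\gamma>0$ and $q\in\mathcal P$. Since $\tilde\phi$ and $q$ are orthogonal for $\tilde\nu$,
$$\|q\|_\nu^2=\int\tilde\phi\,q\,d\nu=O(d\Lambda^2)\|q\|_\nu .$$
Hence $\|\tilde\phi-\phi_k\|_\nu=O(d\Lambda^2)$, and $\sup_\Sigma|\tilde\phi-\phi_k|=O(d\Lambda^3)$.

In the definition of $\tilde G$, replace first $\tilde\phi$ by $\phi_k$, and then $\tilde\nu$ by $\nu$. Each step changes the operator by $O(d\Lambda^3)$ in norm.

*Condition (C1).* The Gauss rule is exact up to degree $2t-1$, so $\tilde\phi=\phi_k$ for $t>k$. We regard polynomials as trigonometric polynomials in $\theta$, and use two results of Mastroianni and Totik for doubling weights, of which $f$ is an example.

- For trigonometric polynomials of degree at most $k$, $\int|q|^2f_k\,d\theta\le C\int|q|^2f\,d\theta$ [18].
- The Gauss nodes divide $[0,\pi]$ into intervals of length $O(1/t)$ [19].

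Let $T$ be the monotone map that transports $\nu$ to $\tilde\nu$. By the Chebyshev–Markov–Stieltjes inequalities [16, §3.41], the set mapped to a node lies between the two neighboring nodes or endpoints. So $T$ changes $\theta$ by $O(1/t)$.

For $q$ of degree at most $k$, put $q^\sharp(\theta)=\max_{|s|\le1/k}|q'(\theta+s)|$. Let $V(\theta)=\sum_j\Phi(j/k)e^{ij\theta}$, where $\Phi$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. Then $q'=q*V'$, and for every $\gamma>0$,
$$|V'(\theta)|\le C_\gamma k^2(1+k|\theta|)^{-\gamma},\qquad|\theta|\le\pi.$$
Also $f_k(\theta)\le C(1+k|\theta-\theta'|)^{\gamma_0}f_k(\theta')$ for a fixed $\gamma_0$. Young's inequality on the circle now gives
$$\|f_k^{1/2}q^\sharp\|\le Ck\,\|f_k^{1/2}q\|$$
in both $L^2(d\theta)$ and $L^\infty$. With $\delta=k/t\to0$ and (A.1), we obtain
$$\|q\circ T-q\|_\nu\le C\delta\|q\|_\nu,\qquad f^{1/2}\,|\phi_k\circ T-\phi_k|\le C\delta. \tag{B.1}$$

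By (B.1), for unit vectors $q,r\in\mathcal P$,
$$\langle(\tilde G-G)q,r\rangle=\int\big(g_z(\phi_k\circ T)-g_z(\phi_k)\big)\,q\bar r\,d\sigma+O(\delta).$$
Where $f\phi_k^2>\delta$, the map $T$ changes $\phi_k$ by a relative amount $O(\sqrt\delta)$. Since $sg_z'(s)$ is bounded, the difference in the integrand is $O(\sqrt\delta)$ there. The remaining set contributes $O(\sqrt\delta)$, by (5) and the Cauchy–Schwarz inequality. Thus $\|\tilde G-G\|=O(\sqrt{k/t})$, locally uniformly in $z$. □
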